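# A Dimension-Free Bound on the Size of the Efficient Decision Set in Multiple Objective Convex Programs with Gaussian-Perturbed Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient decision set $X_E$ of a multiple objective convex program can be exponentially larger than its image in outcome space. This article bounds its size after a small random perturbation of the criteria. Let $X$ be any compact convex set, and add to each of $p$ continuous concave criteria an independent linear function with independent $N(0,\sigma^2)$ coefficients. Put $\Lambda=\sqrt{w(w+R/\sigma)}$, where $w$ is the Gaussian width of $X$ and $R$ is the diameter of the unperturbed outcome set. For fixed $p$ and $0<r\le\Lambda$, with any fixed probability less than one, the number of balls of radius $r$ needed to cover $X_E$ is at most of order $(\Lambda/r)^{p-1}$, up to a logarithmic factor. The numbers of variables and constraints do not enter the bound. When $X$ is an integral polytope and the criteria are linear, the expected number of efficient faces is $O(\Lambda^{p-1})$. For 0/1 polytopes in $\mathbb R^n$, unperturbed coefficients in $[-1,1]$ and $\sigma\le1$, this is $O(n^{p-1}\sigma^{-(p-1)/2})$. A family of examples attains each of these bounds up to logarithmic factors.

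**Key words:** Multiple objective mathematical programming, efficient set, efficient faces, smoothed analysis, Gaussian width, metric entropy.

## 1. Introduction

A multiple objective convex program has the form

$$\text{VMAX: } f(x),\quad\text{subject to } x\in X,$$

where $X\subseteq\mathbb R^n$ is convex and the $p\ge2$ components of $f$ are concave. A decision is *efficient* when no feasible decision is at least as good in every criterion and better in one. The efficient decisions form the set $X_E$, and their images form the efficient outcome set $Y_E\subseteq\mathbb R^p$. In most applications $p$ is small and $n$ is large.

Dauer [8], for linear programs, and Benson [4], for convex programs with linear criteria, showed that $X_E$ can be far more complicated than $Y_E$. The maximal faces of the two sets correspond one-to-one, but the criteria may collapse a face of high dimension onto one of low dimension. In one of Benson's examples all $2^n$ vertices of a cube are efficient, while $Y_E$ is a segment. These findings led to algorithms that work in outcome space [1, 5, 16].

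The guarantees of those algorithms concern outcomes. What is finally implemented, however, is a decision, and the examples leave a basic question open. How many substantially different efficient decisions can there be when the criteria are not precisely aligned with the feasible set?

Two lines of earlier work bear on this question. The first belongs to convex geometry and concerns linear criteria in a fixed dimension. Almost every projection of a convex body is one-to-one on its shadow boundary [10, 23] (see [11] for a refinement), and almost every shadow boundary has finite measure [13]. These results do not bound covering numbers uniformly in $n$, nor do they describe what happens near a prescribed set of criteria.

The second line is smoothed analysis [21], in which arbitrary data are perturbed slightly at random. For 0/1 programs, a sequence of articles [3, 20, 19] led to the bound $O(n^{2(p-1)}\phi^{p-1})$ of Brunsch and Röglin [7] on the expected number of efficient solutions. There one criterion is arbitrary, and the coefficients of the others have quasiconcave densities on $[-1,1]$ bounded by $\phi$. Kelner and Nikolova [14] proved, in their own perturbation model, a polynomial bound on the number of vertices of a fixed-dimensional image of an integral polytope. Both arguments rely on discreteness.

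In this article we study the problem (P),

$$\text{VMAX: } F(x)=f(x)+\sigma Gx,\quad\text{subject to }x\in X,$$

where $X$ is compact and convex, $f$ is continuous and concave, $\sigma>0$, and $G$ is a $p\times n$ matrix of independent standard normal variables. We will show that the size of $X_E$ is controlled by the single length

$$\Lambda=\sqrt{w\,(w+R/\sigma)},\tag{1}$$

where $w$ is the Gaussian width of $X$ and $R$ is the diameter of $f(X)$.

The main result states that $X_E$ contains $T\ge2$ decisions at mutual distance at least $r$ with probability at most $C_p(\Lambda\ln T/r)^{p-1}/T$. The same bound holds for nearly efficient decisions, at an explicit tolerance. No smoothness, curvature or integrality is assumed, and $C_p$ depends on $p$ alone.

For integral polytopes and linear criteria we will remove the logarithm and bound the expected number of efficient faces by $C_p\Lambda^{p-1}$. For 0/1 polytopes with unperturbed coefficients in $[-1,1]$ and $\sigma\le1$, this is $O(n^{p-1}\sigma^{-(p-1)/2})$. If $\phi$ is read as $1/\sigma$, it is the square root of the bound in [7]. That bound covers a larger set, since it also counts efficient 0/1 points that maximize no weighted sum. Finally, we will construct examples that attain our bounds up to logarithmic factors.

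Several ingredients are borrowed. Counting faces by comparing their images with the size of the whole outcome set goes back to [15, 14]. A factor $\sigma^{-1/2}$ appears in the work of Bach and Huiberts [2] on planar shadows with perturbed constraints. Our Gaussian change of variables is the one behind the Wills functional [22]. We also use Minty's parametrization of a subdifferential [18] and random projection [12]. The new step is to adjoin logarithmically many random criteria and bound the expected Hessian determinant of the resulting value function independently of $n$.

Section 2 fixes notation. Section 3 treats polytopes, where the mechanism is easiest to see. Section 4 contains the main theorem and the lower bounds. Section 5 lists some open questions, and the two longer proofs are in the Appendix.

## 2. Notation and Preliminaries

Throughout, $k=p-1$ and $X$ has at least two points. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. Norms are Euclidean, $\omega_j$ is the volume of the unit ball in $\mathbb R^j$, and $\gamma$ is the standard Gaussian density on $\mathbb R^n$. For a standard Gaussian vector $g\in\mathbb R^n$, put

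$$W(a)=\max_{x\in X}\langle a,x\rangle,\qquad w=\mathbb E\,W(g),\qquad R=\operatorname{diam}f(X).$$

For $S\subseteq X$, let $N(S,r)$ be the largest number of points of $S$ at mutual distance at least $r$. Then $S$ is covered by $N(S,r)$ balls of radius $r$.

DEFINITION 2.1. Let $\varepsilon\ge0$. A point $x\in X$ is *$\varepsilon$-efficient* for problem (P) when no $x'\in X$ satisfies $F_j(x')>F_j(x)+\varepsilon$ for all $j$. The set of these points is denoted by $X_E^\varepsilon$. It contains $X_E$.

Dividing the criteria by $\sigma$, translating $X$, and adding constants to the criteria change neither $\Lambda$ nor the shape of $X_E$. Tolerances are divided by $\sigma$. In proving Theorems 3.1 and 4.1 we may therefore assume that

$$\sigma=1,\qquad 0\in X,\qquad f(0)=0.\tag{2}$$

Then $|f(x)|\le R$ on $X$, and $W\ge0$. Since $\mathbb E\max\{\langle g,x\rangle,\langle g,x'\rangle\}=|x-x'|/\sqrt{2\pi}$, we also have

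$$\operatorname{diam}X\le\sqrt{2\pi}\,w.\tag{3}$$

Let $e_0=(1,\dots,1)/\sqrt p$, and let $V$ be a $p\times k$ matrix whose columns are an orthonormal basis of $e_0^\perp$. For $t\in\mathbb R^k$, put

$$\lambda(t)=e_0+Vt,\qquad \mu(t)=\lambda(t)/|\lambda(t)|.$$

Every nonzero $\lambda\ge0$ satisfies $\langle\lambda,e_0\rangle\ge|\lambda|/\sqrt p$. It is therefore a positive multiple of some $\lambda(t)$ with $|t|\le\sqrt k$.

PROPOSITION 2.1. *If $x\in X_E^\varepsilon$, then there is a $t$ with $|t|\le\sqrt k$ and $\mu(t)\ge0$ such that*
$$\langle\mu(t),F(x)\rangle\ge\max_{x'\in X}\langle\mu(t),F(x')\rangle-\sqrt p\,\varepsilon .$$

*Proof.* The point $F(x)+\varepsilon(1,\dots,1)$ is not interior to the convex set $F(X)-\mathbb R^p_+$. A separating unit vector is nonnegative, and its entries sum to at most $\sqrt p$. □

PROPOSITION 2.2. *Assume (2), and let $M_G=\max_{x\in X}|Gx|$.*

(a) $\mathbb E\exp(W(g)/w)\le e^{1+\pi}$.

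(b) $\mathbb E M_G^k\le Cw^k$, *and* $\mathbb P(M_G>5\sqrt{pq}\,w)\le2pe^{-q}$ *for every* $q\ge1$.

(c) *If $b=a+x/w$ with $x\in X$, then $\gamma(a)\le\gamma(b)\exp(W(b)/w)$.*

*Proof.* An $L$-Lipschitz function $\varphi$ satisfies $\mathbb E\exp(s(\varphi(g)-\mathbb E\varphi(g)))\le\exp(s^2L^2/2)$ [6, Theorem 5.5]. By (3), this applies to $W$ with $L^2=2\pi w^2$. Taking $s=1/w$ gives (a). Chernoff's bound gives $\mathbb P(W(g)>w+4\sqrt q\,w)\le e^{-q}$.

If $g_1,\dots,g_p$ are the rows of $G$, then $M_G\le\sqrt p\max_{j,\pm}W(\pm g_j)$, and (b) follows from these two estimates. Part (c) follows from $|a|^2\ge|b|^2-2\langle b,x\rangle/w$. □

## 3. Volumes and Numbers of Efficient Faces

In this section $X$ is a polytope and the criteria are linear, so that $F(x)=Dx$ with $D=D_0+\sigma G$. For nonzero $\lambda\in\mathbb R^p$, let $X(\lambda)$ be the face of $X$ on which $\langle\lambda,Dx\rangle$ is maximal. Call a nonempty face *supported* when it lies in $X(\lambda)$ for some nonzero $\lambda\ge0$. Proposition 2.1, applied to a relative interior point, shows that every efficient face is supported.

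For a face $Q$, let $E_Q$ be the subspace parallel to its affine hull, and let $N_Q\subseteq E_Q^\perp$ be its normal cone.

PROPOSITION 3.1. *Almost surely, $\dim X(\lambda)\le|\operatorname{supp}\lambda|-1$ for every nonzero $\lambda\in\mathbb R^p$.*

*Proof.* Almost surely, for every face $Q$ and every set $I$ of rows, the restriction of the submatrix $D_I$ to $E_Q$ has rank $\min\{|I|,\dim Q\}$. If $Q=X(\lambda)$ and $I=\operatorname{supp}\lambda$, then $\lambda_I$ is orthogonal to $D_IE_Q$. This rank is then less than $|I|$. □

THEOREM 3.1. *For any polytope $X$ and any $D_0$, the expected total $k$-dimensional volume of the supported faces of dimension $k$ is at most $C\Lambda^k$.*

*Proof.* Assume (2). Put $D'=V^TD$ and $d=D^Te_0$. These are independent, and $D^T\lambda(t)=d+D'^Tt$.

Call a $k$-face $Q$ *active* when $D^T\lambda(t)\in N_Q$ for some $t$ with $|t|\le\sqrt k$. Every supported $k$-face is active. Let $J_Q$ be the absolute determinant of $D':E_Q\to\mathbb R^k$, which is positive almost surely. We estimate the total volume of the active faces twice, first with weights $J_Q$ and then with weights $1/J_Q$.

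Suppose that $Q$ and $Q'$ are active at $t$ and $t'$, and that $D'x=D'x'$ for some $x\in\operatorname{ri}Q$ and $x'\in\operatorname{ri}Q'$. Optimality of $x$ gives $\langle d,x-x'\rangle\ge0$, and optimality of $x'$ gives the reverse inequality. Hence $Q$ and $Q'$ both lie in $X(\lambda(t))$, and Proposition 3.1 forces $Q=Q'$.

The images under $D'$ of the relative interiors of the active faces are thus disjoint. They lie in a ball of radius $R+M_G$. By Proposition 2.2(b),

$$\mathbb E\sum_{Q\text{ active}}J_Q\operatorname{vol}_k(Q)\le C(R+w)^k.\tag{4}$$

For the second estimate, let $\varphi$ be the density of $d$, and let $\varphi_t$ be the density of $D^T\lambda(t)$. Given $D'$, the linear map $(t,v)\mapsto v-D'^Tt$ from $\mathbb R^k\times E_Q^\perp$ to $\mathbb R^n$ has absolute determinant $J_Q$. Therefore

$$\mathbb P(Q\text{ active}\mid D')=J_Q\int_{|t|\le\sqrt k}\int_{N_Q}\varphi(v-D'^Tt)\,dv\,dt,$$

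where $dv$ is $(n-k)$-dimensional measure. Dividing by $J_Q$ and averaging over $D'$ gives

$$\mathbb E\,\frac{\mathbf 1\{Q\text{ active}\}}{J_Q}=\int_{|t|\le\sqrt k}\int_{N_Q}\varphi_t(v)\,dv\,dt.\tag{5}$$

Fix $t$. The density $\varphi_t$ is Gaussian with some mean $v_0$ and covariance $s^2I$, where $s=|\lambda(t)|\ge1$. With $A_Q=(N_Q-v_0)/s$, the inner integral in (5) equals $s^{-k}\int_{A_Q}\gamma$.

The sets $A_Q+(\operatorname{ri}Q)/w$ are pairwise disjoint. Indeed, suppose that $a+x/w=a'+x'/w$, with $(a,x)\in A_Q\times\operatorname{ri}Q$ and $(a',x')\in A_{Q'}\times\operatorname{ri}Q'$. Adding the two optimality inequalities gives

$$0\le\langle a-a',x-x'\rangle=-|x-x'|^2/w,$$

so $x=x'$ and $Q=Q'$. Each of these sets is an orthogonal product. By Proposition 2.2(c) and (a),

$$w^{-k}\sum_{\dim Q=k}\operatorname{vol}_k(Q)\int_{A_Q}\gamma\ \le\int_{\mathbb R^n}\gamma(b)e^{W(b)/w}\,db\le e^{1+\pi}.$$

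Together with (5), this yields

$$\mathbb E\sum_{Q\text{ active}}\frac{\operatorname{vol}_k(Q)}{J_Q}\le Cw^k.\tag{6}$$

The theorem follows from (4), (6) and the Cauchy–Schwarz inequality. □

THEOREM 3.2. *If the vertices of $X$ are integer points, then the expected number of supported faces of $X$, and hence of efficient faces, is at most $C\Lambda^{p-1}$.*

*Proof.* Let $Q_0$ be supported. The weights $\lambda\ge0$ with $\sum_j\lambda_j=1$ and $Q_0\subseteq X(\lambda)$ form a nonempty polytope. Choose a vertex $\lambda$ of it, and put $I=\operatorname{supp}\lambda$ and $Q=X(\lambda)$.

Suppose that $\dim Q<|I|-1$. Then some nonzero $\eta$ supported on $I$ satisfies $\sum_j\eta_j=0$ and $D^T\eta\perp E_Q$. For small $s$ we have $X(\lambda\pm s\eta)=Q$, which contradicts the choice of $\lambda$. By Proposition 3.1, then, $\dim Q=|I|-1$ almost surely. Thus every supported face lies in a supported $(|I|-1)$-face of the subproblem with criteria $I$, for some $I$.

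Triangulate a $j$-face $Q$ using its own vertices. Each $j$-simplex has volume at least $1/j!$, because its Gram determinant is a positive integer. Each nonempty face of $Q$ contains a simplex of the triangulation of the same dimension, and is determined by that simplex. So $Q$ has at most $2^{j+1}j!\operatorname{vol}_j(Q)$ nonempty faces.

By Theorem 3.1, each $I$ with $|I|\ge2$ contributes at most $C\Lambda^{|I|-1}$ faces in expectation. Each singleton $I$ contributes one vertex. Finally, $\Lambda\ge w\ge1/\sqrt{2\pi}$ by (3), so summing over $I$ completes the proof. □

COROLLARY 3.1. *Suppose that the vertices of $X$ are 0/1 vectors with at most $s$ ones, where $1\le s\le n$, and that the entries of $D_0$ lie in $[-1,1]$. Put $\zeta=\ln(en/s)$. Then the expected number of efficient faces is at most*
$$C\,s^{p-1}\big(\zeta+\sqrt\zeta/\sigma\big)^{(p-1)/2}.$$
*In particular, for $\sigma\le1$ it is at most $Cn^{p-1}\sigma^{-(p-1)/2}$.*

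*Proof.* There are at most $(en/s)^s$ vertices, each of norm at most $\sqrt s$. The usual bound on a Gaussian maximum gives $w\le s\sqrt{2\zeta}$. Also $R\le2s\sqrt p$. Apply Theorem 3.2, and take $s=n$ for the last assertion. □

EXAMPLE 3.1. Let $X$ be the spanning tree polytope or the perfect matching polytope of a simple graph with $v$ nodes. Let the unperturbed coefficients lie in $[-1,1]$, and let $\sigma\le1$. The expected number of efficient faces is at most $C(v^2\ln v/\sigma)^{(p-1)/2}$, however many edges the graph has.

REMARK 3.1. Changing the signs of rows of $D$ preserves the model and the value of $\Lambda$. Applying Theorem 3.2 to the $2^p$ sign patterns shows that, for integral $X$, the whole outcome polytope $D[X]$ has at most $C\Lambda^{p-1}$ faces in expectation. Its vertices are the candidate solutions in low-rank quasiconcave minimization [14].

## 4. The Size of the Efficient Decision Set

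We return to an arbitrary compact convex set $X$ and arbitrary continuous concave criteria. A volume bound no longer suffices, since a surface of small area can contain many distant points, and a set of nearly efficient decisions can have full dimension. Nevertheless, the length $\Lambda$ still governs the answer.

THEOREM 4.1. *There are constants $c,C>0$, depending only on $p$, with the following property. Let $r>0$, let $T\ge2$ be an integer, and let*
$$0\le\varepsilon\le\frac{c\,\sigma r^2}{w(\ln T)^{3/2}}.$$
*Then, in problem (P),*
$$\mathbb P\big(N(X_E^\varepsilon,r)\ge T\big)\le\frac CT\left(\frac{\Lambda\ln T}{r}\right)^{p-1}.$$

*Proof.* See Appendix.

COROLLARY 4.1. *Let $0<r\le\Lambda$ and $0<\eta\le1/2$. With probability at least $1-\eta$, the set $X_E$ can be covered by*
$$\frac C\eta\left(\frac\Lambda r\,\ln\frac{\Lambda}{\eta r}\right)^{p-1}$$
*balls of radius $r$ centered at efficient decisions.*

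*Proof.* Put $B=\Lambda/(\eta r)\ge2$ and $T=\lceil C'\eta^{-1}(\Lambda\ln B/r)^k\rceil$, with $C'$ large. Then $\ln T\le(2k+2\ln(2C'))\ln B$. For $C'$ large enough in terms of $p$, the bound in Theorem 4.1 is at most $\eta$. □

REMARK 4.1. With $\delta=\sigma r^2/w$, we have
$$(\Lambda/r)^{p-1}=\big((R+\sigma w)/\delta\big)^{(p-1)/2}.$$
The right side is the order of the number of facets that suffices to approximate, within $\delta$, a convex body in $\mathbb R^p$ of diameter $R+\sigma w$ [9]. In terms of worst-case size, resolution $r$ in decision space thus corresponds to tolerance $\sigma r^2/w$ in outcome space.

EXAMPLE 4.1. Let $X$ be the simplex of portfolios on $n$ assets, and let each concave criterion take values in $[0,1]$. Without perturbation, all of $X$ may be efficient, and then $N(X_E,1)\ge n$. Here $w\le\sqrt{2\ln n}$ and $R\le\sqrt p$. For fixed $p$, $\sigma$, $r$ and $\eta$, the bound in Corollary 4.1 is polylogarithmic in $n$.

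The next result shows that the dependence on both $w$ and $R/\sigma$ in (1) is forced, even for linear programs over 0/1 polytopes.

THEOREM 4.2. *Let $p\ge2$ and $\sigma>0$, and let $m,b\ge1$ be integers. There are a 0/1 polytope $X\subseteq\mathbb R^{3kmb}$ and a matrix $D_0$, with entries at most $C\sigma b4^b$ in absolute value, such that*
$$cmb\le w\le Cmb,\qquad cmb4^b\le R/\sigma\le Cmb4^b,$$
*and the following holds with probability at least $1/2$. The problem with criteria $D_0+\sigma G$ has at least $(m2^b/4)^k$ maximal efficient faces, each of dimension $k$ and volume at least one, and $N(X_E,1/2)\ge(m2^b/4)^k$.*

*Proof.* See Appendix.

In these examples $\Lambda$ has order $mb2^b$, and $b$ has order $\ln(2+R/(\sigma w))$. The lower bound is therefore $c(\Lambda/b)^{p-1}$. For $b=1$ it matches Theorems 3.1 and 3.2 up to a constant. For all $m$ and $b$ it matches those theorems, and Corollary 4.1 with fixed $\eta$, up to logarithmic factors. Dilating $X$ gives the same conclusion at any resolution $r$.

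COROLLARY 4.2. *Let $0<\sigma\le c$ and $n\ge C\ln(1/\sigma)$. There are a 0/1 polytope in $\mathbb R^n$ and a matrix $D_0$ with entries in $[-1,1]$ for which the expected number of maximal efficient faces is at least*
$$c\,n^{p-1}\sigma^{-(p-1)/2}\big(\ln(1/\sigma)\big)^{-3(p-1)/2}.$$

*Proof.* Take the largest $b$ for which the bound on the entries in Theorem 4.2 is at most one. Then $b\le C\ln(1/\sigma)$ and $2^b\ge c(\sigma\ln(1/\sigma))^{-1/2}$. Take $m=\lfloor n/(3kb)\rfloor$, and set the unused coordinates to zero. □

## 5. Conclusions and Questions for Further Research

The very large efficient decision sets exhibited in [4] depend on a precise alignment of the criteria with the feasible set. For fixed $p$, a Gaussian perturbation of all the criteria leaves about $(\Lambda/r)^{p-1}$ efficient decisions at mutual distance $r$, at most. The decision set enters this bound only through its Gaussian width.

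Three questions remain. First, Theorem 4.1 is a tail bound with a logarithmic factor. We do not know whether $\mathbb E N(X_E,r)\le C(1+\Lambda/r)^{p-1}$ holds for all convex programs. Second, the theorem bounds the size of a representation of $X_E$ but does not construct one. It would be useful to have a method that finds one with a comparable number of scalar optimizations. Third, our proofs use the rotation invariance of Gaussian noise. It is natural to ask whether Corollary 3.1 extends to the general bounded densities of [7].

## 6. Appendix

The following lemma uses the fact that a determinant is affine along rank-one updates, as in [17].

LEMMA 6.1. *If $v_1,\dots,v_m$ are independent random vectors with finite second moments, then*
$$\mathbb E\det\Big(I+\sum_iv_iv_i^T\Big)\le\det\Big(I+\sum_i\mathbb E\,v_iv_i^T\Big).$$

*Proof.* Let $B$ be positive definite, and let $\Sigma=\mathbb E\,vv^T$. Then
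$$\mathbb E\det(B+vv^T)=(1+\operatorname{tr}B^{-1}\Sigma)\det B\le\det(B+\Sigma).$$
Apply this to one $v_i$ at a time, conditionally on the others. □

**Proof of Theorem 4.1.** We construct a strongly convex function whose gradient image has small expected volume. We then show that well separated decisions contribute disjoint ellipsoids to that image.

*Step 1: The auxiliary function.* Assume (2). By (3) we may assume that $r\le\sqrt{2\pi}\,w$, since otherwise the probability is zero. Put

$$q=\lceil8\ln T\rceil,\qquad M=5\sqrt{pq}\,w,\qquad\mathcal G=\{M_G\le M\}.$$

By Proposition 2.2(b), the event $\mathcal G$ fails with probability at most $2p/T$.

Let $Z$ be a $q\times n$ standard Gaussian matrix independent of $G$, and let $\Gamma$ be the matrix formed by stacking $G$ above $Z$. On the convex set

$$\Omega=\{z=(t,u)\in\mathbb R^k\times\mathbb R^q:\ |t|\le\sqrt k+2,\ |u|\le1/2\},$$

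define, for $x\in X$,

$$\theta(z)=\big(\sqrt{1-|u|^2}\,\mu(t),\,u\big),\qquad \ell_x(z)=\langle\mu(t),f(x)\rangle+\langle\theta(z),\Gamma x\rangle .$$

Then $|\theta(z)|=1$, and

$$\ell_x(t,0)=\langle\mu(t),F(x)\rangle,\qquad\nabla_u\ell_x(t,0)=Zx.\tag{7}$$

For $|u|\le1/2$, the gradient of $\sqrt{1-|u|^2}$ has norm at most $1$, and its Hessian has operator norm at most $2$. Hence there is a constant $C_0\ge p$, depending only on $p$, that bounds the operator norms of the Hessians of $\langle\mu(t),y\rangle$ and $\sqrt{1-|u|^2}\langle\mu(t),y\rangle$ on $\Omega$ for all unit vectors $y$. Put

$$\kappa_1=C_0(R+M),\qquad\kappa_2=C_0qM,$$
$$K=\operatorname{diag}(\kappa_1I_k,\ \kappa_2I_q),\qquad L=\operatorname{diag}(\kappa_1I_k,\ q^{-1}\kappa_2I_q).$$

The term of $\ell_x$ that involves $Z$ is linear in $z$. Therefore, on $\mathcal G$,

$$-L\preceq\nabla^2\ell_x(z)\preceq L\qquad(x\in X,\ z\in\Omega).\tag{8}$$

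Fix a probability measure $\nu$ with support $X$. For $\beta>0$, define

$$h_\beta(t,a)=\frac1\beta\ln\int_X\exp\big(\beta\langle\mu(t),f(x)\rangle+\beta\langle a,x\rangle\big)\,d\nu(x).$$

Let $\nu_{t,a}$ be the probability measure on $X$ whose density with respect to $\nu$ is proportional to this integrand. Put

$$\Psi_\beta(z)=h_\beta\big(t,\Gamma^T\theta(z)\big)+\tfrac12\langle z,(K+L)z\rangle .$$

The Hessian of the first term is the mean of $\nabla^2\ell_x$ plus $\beta$ times the covariance of $\nabla\ell_x$, both taken under $\nu_{t,a}$ with $a=\Gamma^T\theta(z)$. With $K'=K+2L$, it follows from (8) that, on $\mathcal G$,

$$K\preceq\nabla^2\Psi_\beta\preceq K'+\beta\operatorname{Cov}(\nabla\ell_x).\tag{9}$$

*Step 2: The expected determinant.* We claim that, for every $\beta>0$ and every $u$ with $|u|\le1/2$,

$$\int_{|t|\le\sqrt k+1}\mathbb E\big[\mathbf 1_{\mathcal G}\det\nabla^2\Psi_\beta(t,u)\big]\,dt\le C\det K.\tag{10}$$

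Fix $z=(t,u)$, and let $J$ and $\mu'(t)$ be the Jacobian matrices of $\theta$ and $\mu$. Put

$$v_x=\begin{pmatrix}\mu'(t)^Tf(x)\\x\end{pmatrix},\qquad A=\begin{pmatrix}[\,I_k\ \ 0\,]\\ \Gamma^TJ\end{pmatrix},\qquad H(t,a)=\beta\operatorname{Cov}_{\nu_{t,a}}(v_x).$$

Then $\nabla\ell_x=A^Tv_x$. The right side of (9) is thus $K'+A^THA$, where $H$ is evaluated at $a=\Gamma^T\theta(z)$.

Because $|\theta|=1$, we have $J^T\theta=0$. Consequently $a$ is a standard Gaussian vector, independent of $A$. Choose an orthogonal matrix $O$ such that the columns of $JK'^{-1/2}O$ are mutually orthogonal. The columns of $AK'^{-1/2}O$ are then independent. The sum of their second moment matrices is

$$\mathbb E\,AK'^{-1}A^T=\operatorname{diag}\big((3\kappa_1)^{-1}I_k,\ \operatorname{tr}(JK'^{-1}J^T)\,I_n\big).$$

Since $\|\mu'(t)\|\le1$, each column of $J$ has squared norm at most $2$. Hence

$$\operatorname{tr}(JK'^{-1}J^T)\le2\Big(\frac k{\kappa_1}+\frac q{\kappa_2}\Big)\le\frac{2p}{C_0M}\le\frac1w.$$

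So $\mathbb E\,AK'^{-1}A^T\preceq S$, where $S=\operatorname{diag}(\kappa_1^{-1}I_k,\ w^{-1}I_n)$. Now

$$\det(K'+A^THA)=\det K'\,\det\big(I+H^{1/2}AK'^{-1}A^TH^{1/2}\big),$$

and $\det K'=3^k(1+2/q)^q\det K\le3^ke^2\det K$. Apply Lemma 6.1, conditionally on $a$, to the columns of $H^{1/2}AK'^{-1/2}O$. This gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\det\nabla^2\Psi_\beta(z)\big]\le3^ke^2\det K\int_{\mathbb R^n}\det\big(I+SH(t,a)\big)\gamma(a)\,da.\tag{11}$$

To integrate (11) over $t$, consider the function

$$\psi(t,a)=h_\beta(t,a)+\kappa_1|t|^2+\tfrac w2|a|^2$$

on $\{|t|\le\sqrt k+1\}\times\mathbb R^n$. Since $C_0R\le\kappa_1$, we have $\nabla^2h_\beta\succeq H-\operatorname{diag}(\kappa_1I_k,0)$. Thus $\nabla^2\psi\succeq H+S^{-1}$. It follows that the map $S\nabla\psi$ is injective, with Jacobian determinant at least $\det(I+SH)$.

This map sends $(t,a)$ to

$$(y,b)=\big(2t+\kappa_1^{-1}\nabla_th_\beta,\ \ a+\bar x/w\big),$$

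where $\bar x\in X$ is the mean of $\nu_{t,a}$. Since $|\nabla_th_\beta|\le R$, we have $|y|\le2\sqrt k+3$. Changing variables, and using Proposition 2.2(c) and (a), we obtain

$$\int_{|t|\le\sqrt k+1}\int_{\mathbb R^n}\det(I+SH)\,\gamma(a)\,da\,dt\le\omega_k(2\sqrt k+3)^k\int_{\mathbb R^n}\gamma(b)e^{W(b)/w}\,db\le C.$$

This proves (10).

*Step 3: An ellipsoid for each nearly efficient decision.* Write $|z|_K^2=\langle z,Kz\rangle$, and similarly for $K^{-1}$. Put

$$\rho=\frac{r\sqrt q}{4\sqrt{\kappa_2}},\qquad\varepsilon_0=\frac{\rho^2}{2q},\qquad u_0=\Big(1+\frac1q\Big)\frac{\rho}{\sqrt{\kappa_2}},$$

and let $U=\{(t,u):|t|\le\sqrt k+1,\ |u|\le u_0\}$.

We have $\rho^2=r^2/(16C_0M)$ and $q\le10\ln T$. Hence $\sqrt p\,\varepsilon\le\varepsilon_0$, provided that the constant $c$ in the theorem is small enough. Also, for $j=1,2$,

$$\frac{2\rho}{\sqrt{\kappa_j}}\le\frac r{2C_0M}<\frac12.\tag{12}$$

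In particular, $U$ lies in the interior of $\Omega$.

Fix $G\in\mathcal G$ and fix $Z$. As $\beta\to\infty$, the function $h_\beta(t,\Gamma^T\theta(z))$ increases to $\max_x\ell_x(z)$. The convergence is uniform on $\Omega$, by Dini's theorem. Take $\beta$ so large that the difference is at most $\varepsilon_0$.

Let $x\in X_E^\varepsilon$. Choose $t_x$ by Proposition 2.1, and put

$$z_x=(t_x,0),\qquad m_x=\nabla\ell_x(z_x)+(K+L)z_x.$$

By (7), the last $q$ coordinates of $m_x$ equal $Zx$. We claim that

$$\mathcal B_x=\{m_x+\xi:\ |\xi|_{K^{-1}}<\rho\}\subseteq\nabla\Psi_\beta(U).\tag{13}$$

The function $\ell_x(z)+\frac12\langle z,(K+L)z\rangle$ has Hessian at least $K$, by (8), and has gradient $m_x$ at $z_x$. It is at most $\Psi_\beta+\varepsilon_0$ throughout $\Omega$, and it is at least $\Psi_\beta-\varepsilon_0$ at $z_x$. Therefore, for all $z\in\Omega$,

$$\Psi_\beta(z)\ge\Psi_\beta(z_x)-2\varepsilon_0+\langle m_x,z-z_x\rangle+\tfrac12|z-z_x|_K^2.\tag{14}$$

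Given $\xi$ with $|\xi|_{K^{-1}}<\rho$, let $z$ minimize $\Psi_\beta-\langle m_x+\xi,\cdot\rangle$ over $\Omega$. By the strong convexity in (9),

$$\Psi_\beta(z_x)\ge\Psi_\beta(z)-\langle m_x+\xi,z-z_x\rangle+\tfrac12|z-z_x|_K^2.\tag{15}$$

Adding (14) and (15) gives $|z-z_x|_K^2\le\rho|z-z_x|_K+2\varepsilon_0$. Hence

$$|z-z_x|_K\le\rho+2\varepsilon_0/\rho=(1+1/q)\rho .$$

By (12) and the definition of $u_0$, the point $z$ belongs to $U$. It is thus an interior minimizer, and $\nabla\Psi_\beta(z)=m_x+\xi$. This proves (13).

*Step 4: Comparison of volumes.* Let $\mathcal E$ be the event $N(X_E^\varepsilon,r)\ge T$. By compactness of $X$, it is a closed set of matrices $G$. Fix $G\in\mathcal E\cap\mathcal G$, and choose $x_1,\dots,x_T\in X_E^\varepsilon$ at mutual distance at least $r$. These points do not depend on $Z$.

Chernoff's bound gives $\mathbb P(\chi_q^2\le q/4)\le(e^{3/4}/4)^{q/2}\le e^{-q/4}\le T^{-2}$. With probability at least $1/2$ over $Z$, therefore,

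$$|Zx_i-Zx_j|\ge r\sqrt q/2\qquad(i\ne j).$$

The projection of $\mathcal B_{x_i}$ on the last $q$ coordinates is the open ball about $Zx_i$ of radius $\rho\sqrt{\kappa_2}=r\sqrt q/4$. For such $Z$ the $T$ ellipsoids are disjoint. By (13),

$$\liminf_{\beta\to\infty}\int_U\det\nabla^2\Psi_\beta\ \ge\ T\,\omega_{k+q}\,\rho^{k+q}\sqrt{\det K}.$$

Fatou's lemma and (10) now yield

$$\tfrac12\,\mathbb P(\mathcal E\cap\mathcal G)\,T\,\omega_{k+q}\,\rho^{k+q}\sqrt{\det K}\ \le\ C\,\omega_qu_0^q\det K\ \le\ Ce\,\omega_q\,\rho^q\kappa_2^{-q/2}\det K.$$

Since $\sqrt{\det K}=\kappa_1^{k/2}\kappa_2^{q/2}$ and $\omega_q/\omega_{k+q}\le Cq^{k/2}$, we conclude that

$$T\,\mathbb P(\mathcal E\cap\mathcal G)\le C\Big(\frac{q\kappa_1}{\rho^2}\Big)^{k/2}\le C\Big(\frac{qM(R+M)}{r^2}\Big)^{k/2}\le C\Big(\frac{q\Lambda}r\Big)^k.$$

It remains to add the probability that $\mathcal G$ fails, which is at most $2p/T$. This term is absorbed in the stated bound because $r\le\sqrt{2\pi}\,\Lambda$. □

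**Proof of Theorem 4.2.** Put $B=2^b$. For $0\le i<B$, let $v_i\in\{0,1\}^{3b}$ list the $b$ binary digits of $i$ and the $2b$ binary digits of $i^2$. Let $P$ be the convex hull of these points. There are linear functions $\alpha_1$ and $\alpha_2$, with coefficients in $[0,1/2]$, such that

$$\alpha_1(v_i)=i/B,\qquad\alpha_2(v_i)=i^2/B^2.$$

Let $X=P^{km}$, with blocks $x^{jl}$ for $1\le j\le k$ and $1\le l\le m$. Put $\delta=12kpb\sigma$ and $A=8\delta B^2$. Define $D_0$ by

$$(D_0x)_p=-A\sum_{j,l}\alpha_2(x^{jl}),\qquad(D_0x)_j=(D_0x)_p+2pA\sum_l\alpha_1(x^{jl})\quad(j\le k).$$

The entries of $D_0$ are at most $pA$ in absolute value. Moreover $kmA/4\le R\le CmA$, where the lower bound comes from criterion $p$. The polytope $P$ lies in $[0,1]^{3b}$ and projects onto $[0,1]^b$. Hence $kmb\le\sqrt{2\pi}\,w\le3kmb$. This gives the stated estimates on the data.

For $t\in[0,1]^k$, use the weight vector

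$$\lambda=\Big(\frac{t_1}p,\dots,\frac{t_k}p,\ 1-\sum_j\frac{t_j}p\Big).$$

It is strictly positive when $t$ is interior to the cube. The weighted sum separates over the blocks. At the vertex $v_i$, block $(j,l)$ contributes

$$A\big(2t_j\,i/B-i^2/B^2\big)+e_i^{jl}(t),\qquad e_i^{jl}(t)=\sigma\langle\lambda,G^{jl}v_i\rangle,$$

where $G^{jl}$ is the corresponding $p\times3b$ submatrix of $G$.

Call the block *good* when the absolute values of the entries of $G^{jl}$ sum to at most $12kpb$. In a good block, $|e_i^{jl}(t)|\le\delta$ for all $i$ and $t$. By Markov's inequality, a block fails to be good with probability at most $1/(4k)$. A second application shows that, with probability at least $1/2$, there are at least $m/2$ good blocks for every $j$. Assume this event, together with the almost sure conclusion of Proposition 3.1.

In a good block, the contribution at $v_{i+1}$ minus the contribution at $v_i$ equals $(2A/B)(t_j-\tau_i^{jl}(t))$, where

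$$\tau_i^{jl}(t)=\frac{2i+1}{2B}-\frac B{2A}\big(e_{i+1}^{jl}(t)-e_i^{jl}(t)\big).$$

The last term is at most $1/(8B)$ in absolute value. Hence $0<\tau_0^{jl}(t)<\dots<\tau_{B-2}^{jl}(t)<1$. If $t_j=\tau_i^{jl}(t)$, then the optimal face of the block is exactly the edge $[v_i,v_{i+1}]$.

For each $j$, choose a good block $l_j$ and an index $i_j\in\{0,\dots,B-2\}$. The continuous map $t\mapsto(\tau_{i_j}^{jl_j}(t))_{j\le k}$ sends $[0,1]^k$ into its interior. By Brouwer's theorem it has a fixed point there. The corresponding weight is strictly positive, so its optimal face is efficient.

This face is a product that has the $k$ chosen edges among its factors. By Proposition 3.1, no efficient face has dimension greater than $k$. All the other factors are therefore vertices, and the face is a maximal efficient face. The choices $(l_j,i_j)$ can be read off from it. We thus obtain at least

$$\big(m(B-1)/2\big)^k\ge(mB/4)^k$$

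distinct faces. Each is a box with edges of length at least one. Their centers are distinct points with coordinates in $\frac12\mathbb Z$, so they are at mutual distance at least $1/2$. □
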